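# A factor-two law and sharp asymptotic lower bounds for the star discrepancy of a hybrid-Monte Carlo sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed sequence in dimension $s$ has $d<s$ deterministic coordinates and $s-d$ random ones. For a given integrand, its variance can be smaller than the Monte Carlo variance by an arbitrarily large factor. We ask how much smaller its star discrepancy can be. For every choice of the deterministic coordinates, we prove that the expected discrepancy of $N$ mixed points is at least $\max\{1/2,\,1-d/s\}-C(s/N)^{1/8}$ times that of $N$ Monte Carlo points, where $C$ is an absolute constant. If the deterministic part is a low-discrepancy sequence, the ratio tends to a limit $\rho$ as $N\to\infty$. We show that $1-\rho$ has exact order $d/s$ and that $\rho-1/2$ has exact order $\sqrt{1-d/s}$, so the factor two is best possible. For the weighted star discrepancy, again as $N\to\infty$, the low-discrepancy part removes the purely deterministic projections and gains at most a further factor of two, whatever the weights.

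*Key words:* Hybrid-Monte Carlo, Mixed sequence, Star discrepancy, Kiefer process

## 1 Introduction

A common way of applying quasi-Monte Carlo (QMC) to an integral with many variables is to use a low-discrepancy sequence for some of the variables and Monte Carlo (MC) for the others. This is the mixed method of Spanier [1] and Ökten [2], also called padding by MC. It estimates $\int_{[0,1]^s}f(x)\,dx$ by the average of $f$ over the points

$$x^{(k)}=(q^{(k)},X^{(k)}),\qquad k=1,\dots,N,$$

where the $q^{(k)}\in[0,1)^d$ are deterministic and the $X^{(k)}$ are independent and uniform on $[0,1)^{s-d}$. By the Koksma-Hlawka inequality, the error is at most the variation of $f$ times the star discrepancy $D_N^*(x^{(k)})$.

Ökten, Tuffin and Burago [3] proved a probabilistic upper bound for this discrepancy. They also proved a central limit theorem for the estimator. Its limiting variance never exceeds the MC variance, and is a small fraction of it when $f$ depends mainly on the first $d$ variables. Gnewuch [4] gave a discrepancy bound valid for every $N$. Aistleitner and Hofer [5] obtained a bound of order $D_N^*(q^{(k)})+\sqrt{s/N}$, and showed by comparison with lower bounds that it is nearly optimal. Upper bounds for related constructions are given by Gnewuch and Hebbinghaus [6] and by Goda [7].

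For independent uniform points $U^{(1)},\dots,U^{(N)}$ in $[0,1)^s$ with $N\ge s$, the expected discrepancy has order $\sqrt{s/N}$. The upper bound is due to Heinrich, Novak, Wasilkowski and Woźniakowski [8]. The lower bound is due to Doerr [9], and was extended to Latin hypercube samples in [10]. Applied to the random coordinates of a mixed sequence, it gives a lower bound of order $\sqrt{(s-d)/N}$, which leaves room for a large gain over MC when most coordinates are deterministic.

In this paper we ask for the discrepancy counterpart of the variance ratio in [3]. How small can

$$R_N=\frac{E[D_N^*(x^{(k)})]}{E[D_N^*(U^{(k)})]}\tag{1}$$

be? To our knowledge this ratio has not been studied. For $1\le d<s$ we obtain the following answers.

(1) For arbitrary points $q^{(k)}$, we have $R_N\ge\max\{1/2,\,1-d/s\}-C(s/N)^{1/8}$. Thus, when $N/s$ is large, one random coordinate already produces about half the discrepancy of $s$ random coordinates.

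(2) If $\sqrt N D_N^*(q^{(k)})\to0$, then $R_N$ has a limit $\rho(d,s)$. Up to absolute constants, $1-\rho(d,s)$ equals $d/s$ and $\rho(d,s)-1/2$ equals $\sqrt{1-d/s}$. In particular, $1/2$ cannot be replaced by a larger constant.

(3) Under the same assumption, the weighted star discrepancy of the mixed sequence lies asymptotically between one half of and the full weighted discrepancy of MC, once the weights of the subsets of $\{1,\dots,d\}$ are set to zero in the latter.

In Section 2 we reduce the problem to one about Gaussian processes, with a relative error that is uniform in the dimension. Section 3 contains the main lower bound, and Section 4 shows that it is sharp. In Section 5 we discuss weights and randomized versions of the mixed method.

## 2 A Gaussian approximation for the discrepancy of the mixed sequence

Throughout, $0\le d<s$ and $m=s-d$. The case $d=0$ is MC, and we then put $D_N^*(q^{(k)})=0$. The letters $c,C$ denote positive absolute constants that may change from line to line. We split $\alpha\in[0,1]^s$ as $(\alpha',\alpha'')\in[0,1]^d\times[0,1]^m$. We write $|\alpha|$ for the product of the components, $\alpha\wedge\beta$ for the componentwise minimum, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ for the supremum norm.

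The local discrepancy is

$$g(\alpha)=\frac1N\sum_{k=1}^N1_{[0,\alpha)}(x^{(k)})-|\alpha|,$$

and $D_N^*(x^{(k)})=\|g\|$. Taking $\alpha''=\mathbf 1$ shows that $D_N^*(x^{(k)})\ge D_N^*(q^{(k)})$. Put

$$f_N=\sqrt N\,E[g],\qquad Z_N=\sqrt N\,(g-E[g]),\qquad \varepsilon=D_N^*(q^{(k)})+\sqrt{s/N}.$$

In any dimension, let $\Gamma(\alpha,\beta)=|\alpha\wedge\beta|-|\alpha||\beta|$, a number in $[0,1/4]$. If $A(\alpha')$ counts the points $q^{(k)}$ in $[0,\alpha')$, then

$$\|f_N\|=\sqrt N D_N^*(q^{(k)}),\qquad E[Z_N(\alpha)Z_N(\beta)]=\frac{A(\alpha'\wedge\beta')}{N}\,\Gamma(\alpha'',\beta'').\tag{2}$$

Let $W_s$ be the Brownian sheet on $[0,1]^s$, with covariance $|\alpha\wedge\beta|$, and define the Kiefer process

$$K(\alpha)=K_{d,s}(\alpha)=W_s(\alpha)-|\alpha''|\,W_s(\alpha',\mathbf 1).$$

It has covariance $|\alpha'\wedge\beta'|\,\Gamma(\alpha'',\beta'')$ and is independent of $W_s-K$. For $d=0$ it is the pinned sheet $B_s$, with covariance $\Gamma$. We set

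$$a_{d,s}=E\|K_{d,s}\|,\qquad b_s=E\|B_s\|,\qquad \rho(d,s)=a_{d,s}/b_s .$$

We will use four known facts about centered Gaussian processes $V,V'$ with continuous paths on a compact set.

* **(G1)** (Anderson [11].) If $V,V'$ are independent and $p$ is a continuous seminorm, then $P\{p(V+V')\le t\mid V'\}\le P\{p(V)\le t\}$.
* **(G2)** (Sudakov-Fernique; see [12].) If $E(V(\alpha)-V(\beta))^2\le E(V'(\alpha)-V'(\beta))^2$ for all $\alpha,\beta$, then $E\sup(V+f)\le E\sup(V'+f)$ for every continuous deterministic $f$.
* **(G3)** (Concentration; see [13].) If all variances are at most $1$ and $S$ is the supremum of $V$ or $|V|$ over a fixed set, then $Var(S)\le1$ and $P\{\pm(S-ES)\ge t\}\le e^{-t^2/2}$ for $t\geq 0$.
* **(G4)** (Gaussian correlation inequality, Royen [14].) For continuous seminorms $p_1,\dots,p_n$, we have $P\{\max_jp_j(V)\le t\}\ge\prod_jP\{p_j(V)\le t\}$.

For a probability measure $\mu$ on the cube, let $\mu(\alpha,\beta)$ be the measure of the symmetric difference of $[0,\alpha)$ and $[0,\beta)$. Lebesgue measure is denoted by $\ell$. The first lemma collects the entropy estimates on which the approach of [8] rests.

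**Lemma 1** *For $0<\delta<1$ there is a set of at most $\exp(Cs\log(e/\delta))$ points that is $\delta$-dense for the pseudometric $\mu(\cdot,\cdot)$. If a separable process $V$ satisfies $Ee^{t(V(\alpha)-V(\beta))}\le e^{t^2\mu(\alpha,\beta)/2}$ for all $t,\alpha,\beta$, then for every $\delta>0$*

$$E\sup_{\mu(\alpha,\beta)\le\delta}|V(\alpha)-V(\beta)|\le C\sqrt s\,\delta^{1/3}.$$

**Proof.** The anchored boxes have Vapnik-Červonenkis dimension $s$, so Haussler's theorem [15] gives a $\delta$-dense set of at most $e(s+1)(2e/\delta)^s$ points. For the second claim we may assume $\delta\le1$. Dudley's inequality [16, Corollary 2.2.8] bounds the expectation by $C\int_0^{\sqrt\delta}\sqrt{s\log(e/t^2)}\,dt\le C\sqrt s\,\delta^{1/3}$. ■

The lemma applies to $W_s$ and $K$ with $\mu=\ell$. Both vanish at the origin, so their expected norms are at most $C\sqrt s$.

**Lemma 2** *We have $E\|Z_N\|\le C\sqrt s$, and for every $\delta>0$*

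$$E\sup_{\ell(\alpha,\beta)\le\delta}|Z_N(\alpha)-Z_N(\beta)|\le C\sqrt s\,(\delta+\varepsilon)^{1/3}.$$

**Proof.** By symmetrization we may, at the cost of a factor $2$, replace $Z_N$ by $V(\alpha)=N^{-1/2}\sum_k\sigma_k1_{[0,\alpha)}(x^{(k)})$, where the $\sigma_k$ are independent random signs. Given the points, Lemma 1 applies to $V$ with their empirical measure $\mu_N$. Taking $\delta=1$ proves the first claim, and then (2) gives $E[D_N^*(x^{(k)})]\le C\varepsilon$.

The indicator of the symmetric difference is $1_{[0,\alpha)}+1_{[0,\beta)}-2\cdot1_{[0,\alpha\wedge\beta)}$. Hence $\mu_N(\alpha,\beta)\le\ell(\alpha,\beta)+4D_N^*(x^{(k)})$. The second claim follows from Lemma 1 and Jensen's inequality. ■

The next proof applies Lindeberg's replacement method to a smoothed maximum, as in [17,18]. Weak convergence to Kiefer processes in fixed dimension is classical [19]. What we need here is the dependence on $s$.

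**Theorem 3** *For all $N\geq 1$, $0\le d<s$ and all points $q^{(k)}$,*

$$a_{d,s}-C\sqrt s\,\varepsilon^{1/4}\le\sqrt N\,E[D_N^*(x^{(k)})]\le a_{d,s}+\sqrt N D_N^*(q^{(k)})+C\sqrt s\,\varepsilon^{1/4}.\tag{3}$$

*If $d,s$ are fixed and $\sqrt N D_N^*(q^{(k)})\to0$, then $\sqrt N g$ converges weakly to $K_{d,s}$ in the supremum norm.*

**Proof.** Since $K$ is symmetric, $E\|K\|\le E\|K+f_N\|\le E\|K\|+\|f_N\|$. For (3) it is therefore enough to show

$$\big|\,E\|Z_N+f_N\|-E\|K+f_N\|\,\big|\le C\sqrt s\,\varepsilon^{1/4}.\tag{4}$$

The left side is at most $E\|Z_N\|+E\|K\|\le C\sqrt s$, so we may assume $\varepsilon<1$.

Let $\mathcal N$ be an $\varepsilon$-dense set for $\ell$ given by Lemma 1. Let $\pi$ map the cube onto $\mathcal N$ with $\ell(\alpha,\pi\alpha)\le\varepsilon$. By Lemmas 1 and 2, replacing $Z_N,K$ by $Z_N\circ\pi,K\circ\pi$ changes each expectation in (4) by at most $C\sqrt s\,\varepsilon^{1/3}$.

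For $j=(\sigma,\beta)\in\{\pm1\}\times\mathcal N$, put $y_j=\sup_{\pi\alpha=\beta}\sigma f_N(\alpha)$. Represent a function $V$ by the vector $z_j=\sigma V(\beta)$. Then $\|V\circ\pi+f_N\|=\max_j(z_j+y_j)$. For $\lambda>0$, this maximum differs from

$$\Psi(z)=\lambda^{-1}\log\sum_je^{\lambda(z_j+y_j)}$$

by at most $Cs\log(e/\varepsilon)/\lambda$.

Let $\langle\cdot\rangle_z$ denote the average over $j$ with weights proportional to $e^{\lambda(z_j+y_j)}$. The third derivative of $t\mapsto\Psi(z+th)$ is $\lambda^2$ times the third central moment of $h$ under $\langle\cdot\rangle_{z+th}$. For $0\le t\le1$, its absolute value is thus at most

$$8\lambda^2\,\frac{\langle|h|^3e^{t\lambda h}\rangle_z}{\langle e^{t\lambda h}\rangle_z}\le8\lambda^2\,\langle|h|^3e^{\lambda|h|}\rangle_z\,\langle e^{\lambda|h|}\rangle_z .\tag{5}$$

Here $|h|$ is the coordinatewise absolute value, and we used Jensen's inequality. Suppose that $\lambda\le\sqrt N$, that $h$ is independent of $z$, and that each $h_j$ is either bounded by $N^{-1/2}$ or centered normal with variance at most $1/N$. By the Cauchy-Schwarz inequality, the right side of (5) then has expectation at most $C\lambda^2N^{-3/2}$.

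Now replace the $N$ independent summands of $Z_N$, one at a time, by independent centered Gaussian vectors with the same covariances. In Taylor's formula the terms of order at most two have equal expectations. Hence $E\Psi$ changes in total by at most $C\lambda^2/\sqrt N$.

By (2), the covariances of the resulting Gaussian vector differ from those of the vector representing $K$ by at most $\varepsilon$. Since $\sum_{i,j}|\partial_i\partial_j\Psi|\le2\lambda$, Gaussian interpolation between the two changes $E\Psi$ by at most $\lambda\varepsilon$. The left side of (4) is therefore at most

$$C\left(\sqrt s\,\varepsilon^{1/3}+\frac{s\log(e/\varepsilon)}{\lambda}+\frac{\lambda^2}{\sqrt N}+\lambda\varepsilon\right).$$

Take $\lambda=\sqrt s\,\varepsilon^{-1/3}$, which is at most $\sqrt N$ because $\sqrt{s/N}\le\varepsilon<1$. The bound becomes $C\sqrt s\,\varepsilon^{1/3}\log(e/\varepsilon)$, proving (4).

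For the last claim, note that $\|f_N\|\to0$. The finite-dimensional distributions of $Z_N$ converge by (2) and Lindeberg's theorem, and Lemma 2 gives asymptotic equicontinuity. ■

## 3 A lower bound for the discrepancy of the mixed sequence

We first record the order of $b_s$. The proof uses Doerr's idea [9] of shortening each side of a box by a small amount.

**Lemma 4** *For $n\ge1$,*

$$h_n:=E\max_{|\beta|=1/2}B_n(\beta)\ge\frac{n-1}{4\sqrt{\pi n}}.$$

*Consequently $c\sqrt n\le b_n\le C\sqrt n$.*

**Proof.** Choose $\beta_i\in\{1-\frac1{2n},1\}$ for $i<n$, and determine $\beta_n\in[\frac12,1]$ by $|\beta|=\frac12$. If two such points $\beta,\tilde\beta$ differ in a coordinate $i<n$, the symmetric difference of their boxes contains

$$\Big\{z:\ z_i\ge1-\tfrac1{2n},\quad z_j<1-\tfrac1{2n}\ \ (j\ne i,\ j<n),\quad z_n<\tfrac12\Big\}.$$

These sets are disjoint, and each has volume at least $1/(8n)$. For boxes of equal volume, $E(B_n(\beta)-B_n(\tilde\beta))^2=\ell(\beta,\tilde\beta)$. The bound on $h_n$ follows from (G2) by comparison with $(8n)^{-1/2}\sum_{i<n}\xi_i1_{\{\beta_i=1\}}$, where the $\xi_i$ are independent standard normal variables. Finally, $b_n\ge h_n$ and $b_1>0$. ■

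We will use the ANOVA decomposition of the Brownian sheet (see Deheuvels [20]). For $u\subseteq\{1,\dots,s\}$, let $G_u$ be independent continuous centered Gaussian processes with covariances

$$\prod_{i\in u}(\alpha_i\wedge\beta_i-\alpha_i\beta_i)\prod_{i\notin u}\alpha_i\beta_i .$$

Adding covariances shows that we may take

$$W_s=\sum_uG_u,\qquad B_s=\sum_{u\ne\emptyset}G_u,\qquad K_{d,s}=\sum_{u\not\subseteq\{1,\dots,d\}}G_u.\tag{6}$$

**Lemma 5** *The ratio $\rho(d,s)$ is nonincreasing in $d$, and $1-d/s\le\rho(d,s)\le1$.*

**Proof.** Monotonicity and the upper bound follow from (6) and (G1). For every set $S$ of $d$ coordinates, the process $\sum_{u\not\subseteq S}G_u$ has expected norm $a_{d,s}$. The average of these processes over $S$ is $\sum_{u\ne\emptyset}\theta_uG_u$, where $\theta_u$ is the proportion of the sets $S$ that do not contain $u$. Looking at one element of $u$ shows that $\theta_u\ge1-d/s$.

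The function $E\|\sum_ut_uG_u\|$ is convex and even in each $t_u$, hence nondecreasing in each $t_u\ge0$. Therefore

$$a_{d,s}\ge E\Big\|\sum_{u\ne\emptyset}\theta_uG_u\Big\|\ge(1-d/s)\,b_s.\qquad■$$

The factor two comes from the next lemma, which we prove with weights for later use. For $u\ne\emptyset$, let $F_u=\{\alpha:\alpha_i=1\text{ for }i\notin u\}$. Given weights $\gamma_u\ge0$, put

$$\|V\|_\gamma=\max_{u\neq\emptyset}\ \gamma_u\sup_{F_u}|V|.$$

Define $\gamma^\circ_u=0$ if $u\subseteq\{1,\dots,d\}$, and $\gamma_u^\circ=\gamma_u$ otherwise. If all $\gamma_u=1$, both $\|\cdot\|_\gamma$ and $\|\cdot\|_{\gamma^\circ}$ are the supremum norm.

**Lemma 6** *For all weights $\gamma$ and all $t\ge0$,*

$$P\{\|B_s\|_{\gamma^\circ}\le t\}\le P\{\|K_{d,s}\|_\gamma\le t\}\le P\{\|W_s\|_{\gamma^\circ}\le2t\}\le P\{\|B_s\|_{\gamma^\circ}\le2t\}.$$

*In particular, $a_{d,s}\ge\frac12E\|W_s\|\ge\frac12b_s$.*

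**Proof.** Since $K(\alpha',\mathbf 1)=0$, we have $\|K\|_\gamma=\|K\|_{\gamma^\circ}$. The first and last inequalities then follow from (6) and (G1).

For the middle one, define for $d<j\le s$

$$p_j(V)=\max_{u:\,\max u=j}\gamma_u\sup_{F_u}|V|,\qquad H_j=\sum_{u:\,\max u=j}G_u.$$

Then $\|V\|_{\gamma^\circ}=\max_jp_j(V)$, and $K$ is the sum of the independent processes $H_j$. Since $H_l$ vanishes when $\alpha_l=1$, we have $p_j(K)=p_j(H_{d+1}+\dots+H_j)$. Applying (G1) to $H_s,H_{s-1},\dots$ in turn, each time conditionally on the earlier summands, we get

$$P\{\|K\|_\gamma\le t\}\le\prod_{j>d}P\{p_j(H_j)\le t\}.\tag{7}$$

The seminorm $p_j$ involves only points $(\beta,z,\mathbf 1)$ with $\beta\in[0,1]^{j-1}$ and $z\in[0,1]$. On these points, $H_j$ has covariance $|\beta\wedge\tilde\beta|\,(z\wedge\tilde z-z\tilde z)$. Following Doob [21], consider

$$(1+r)\,H_j\Big(\beta,\frac r{1+r},\mathbf 1\Big),\qquad 0\le r\le1.$$

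Its covariance is $|\beta\wedge\tilde\beta|\,(r\wedge\tilde r)$, so it is a copy of $W_s(\beta,r,\mathbf 1)$. The substitution $r\mapsto r/(1+r)$ maps each face $F_u$ with $\max u=j$ into itself, and $1+r\le2$. Hence

$$P\{p_j(H_j)\le t\}\le P\{p_j(W_s)\le2t\}.$$

Insert this in (7) and apply (G4) to $W_s$. ■

These lemmas lead to the main result.

**Theorem 7** *There is an absolute constant $C$ such that, for all $N\geq1$, all $1\le d<s$ and all points $q^{(1)},\dots,q^{(N)}\in[0,1)^d$, the ratio (1) satisfies*

$$R_N\ \ge\ \rho(d,s)-C\Big(\frac sN\Big)^{1/8}\ \ge\ \max\Big\{\frac12,\,1-\frac ds\Big\}-C\Big(\frac sN\Big)^{1/8}.\tag{8}$$

*If $d,s$ are fixed and $\sqrt N D_N^*(q^{(k)})\to0$, in particular for every low-discrepancy sequence, then $R_N\to\rho(d,s)$.*

**Proof.** The second inequality follows from Lemmas 5 and 6. Put $\eta=(s/N)^{1/8}$. Theorem 3 with $d=0$ and Lemma 4 give

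$$\big|\sqrt N\,E[D_N^*(U^{(k)})]-b_s\big|\le C_1\eta\,b_s.\tag{9}$$

We may assume $C_1\eta\le1/2$, since otherwise (8) is trivial for $C\ge2C_1$.

If $D_N^*(q^{(k)})\ge E[D_N^*(U^{(k)})]$, then $R_N\ge1\geq\rho(d,s)$. Otherwise (9) shows that $\varepsilon\le C\sqrt{s/N}$, and Theorem 3 gives

$$\sqrt N\,E[D_N^*(x^{(k)})]\ge(\rho(d,s)-C\eta)\,b_s.$$

Together with (9), this proves (8). The limit follows from (3) and (9). ■

**Corollary 8** *For $N\ge s>d\geq1$ and arbitrary points $q^{(k)}$,*

$$c\Big(D_N^*(q^{(k)})+\sqrt{s/N}\Big)\le E[D_N^*(x^{(k)})]\le D_N^*(q^{(k)})+C\sqrt{s/N},$$

*and $D_N^*(x^{(k)})\ge c\sqrt{s/N}$ with probability at least $1-e^{-cs}$.*

**Proof.** The upper bound follows from (2) and Lemma 2. If $N/s$ exceeds a large absolute constant, (8), (9) and Lemma 4 give $E[D_N^*(x^{(k)})]\ge c\sqrt{s/N}$. For the remaining $N\geq s$, the same bound follows from the theorem of Hinrichs [22] that every point set has star discrepancy at least $c\min\{1,s/N\}$. Recall also that $D_N^*(x^{(k)})\ge D_N^*(q^{(k)})$.

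Changing one $X^{(k)}$ changes the discrepancy by at most $1/N$. As in [3], we apply McDiarmid's inequality [23]: the discrepancy falls more than $t/\sqrt N$ below its mean with probability at most $e^{-2t^2}$. Take $t$ to be a small multiple of $\sqrt s$. ■

Thus the lower bound of [9] needs only one random coordinate, and the order $D_N^*(q^{(k)})+\sqrt{s/N}$ is exact for every mixed point set with $N\ge s$. Table 1 evaluates the bound on $\rho$ for the dimensions used in the option pricing experiments of [3].

Table 1. Bounds for the gain in star discrepancy over MC as $N\to\infty$

| $s$ | $d$ | $\rho(d,s)$ is at least | the gain $1/\rho(d,s)$ is at most |
|---|---|---|---|
| 256 | 32 | 7/8 | 1.15 |
| 256 | 64 | 3/4 | 1.34 |
| 1024 | 32 | 31/32 | 1.04 |
| 1024 | 128 | 7/8 | 1.15 |

## 4 Matching estimates for the limiting ratio

We now determine, up to absolute constants, the distance of $\rho(d,s)$ from both $1$ and $1/2$. The first step is to show that the extreme boxes are large.

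**Lemma 9** *There are absolute constants $v\in(0,1/2)$ and $c_1>0$ with the following property. Let $\Omega_s=\{\alpha\in[0,1]^s:|\alpha|\ge v\}$, and let $V$ be $W_s$ or $K_{d,s}$, $0\le d<s$. Outside an event of probability at most $Ce^{-cs}$,*

$$\sup_{\alpha\notin\Omega_s}|V(\alpha)|<c_1\sqrt s<\min\{\sup V,\ \sup(-V)\}.$$

*Restricting $\sup V$ or $\sup|V|$ to $\Omega_s$ lowers its expectation by at most $Ce^{-cs}$.*

**Proof.** The variables $\sup V$ and $\sup(-V)$ are nonnegative and have the same distribution. By Lemmas 4 and 6, their mean is at least $\frac12E\|V\|\ge\frac14b_s\ge2c_1\sqrt s$ for a suitable $c_1$. Lemma 1 with $\beta=0$ gives

$$E\sup_{|\alpha|<v}|V(\alpha)|\le C\sqrt s\,v^{1/3}\le\tfrac12c_1\sqrt s$$

for small $v$. The first claim follows from (G3). The second follows from the Cauchy-Schwarz inequality, since $E\|V\|^2\le Cs$. ■

Let $w_n=E\sup W_n$. By (6), $W_n(\alpha)=B_n(\alpha)+\xi|\alpha|$ with an independent standard normal $\xi$. Also, $\|B_n\|$ is the maximum of $\sup B_n$ and $\sup(-B_n)$, which have equal means and variances at most $1$. Hence

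$$|w_n-b_n|\le C,\qquad|E\sup B_n-b_n|\le C.\tag{10}$$

For a vector $\alpha$ of any length, write $\tau(\alpha)=\sum_i(1-\alpha_i)$, so that $\tau(\alpha)\le-\log|\alpha|$. The first inequality below is a version of Chevet's inequality [24].

**Lemma 10** *Let $V(\alpha,y)$, with $\alpha\in[0,1]^n$ and $y$ in a compact set, be a continuous centered Gaussian process with covariance $|\alpha\wedge\beta|\,\Lambda(y,z)$, where $\Lambda(y,y)\le r^2$. Then*

$$E\sup V\le E\sup_yV(\mathbf 1,y)+r\,w_n,$$

*and for every random point $(\alpha^*,y^*)$*

$$E[V(\alpha^*,y^*)]\le E\sup_yV(\mathbf 1,y)+r\sqrt{2n\,E[\tau(\alpha^*)]}.$$

**Proof.** We have

$$\begin{aligned}E(V(\alpha,y)-V(\beta,z))^2&=|\alpha\wedge\beta|\,E(V(\mathbf 1,y)-V(\mathbf 1,z))^2\\&\quad+(|\alpha|-|\alpha\wedge\beta|)\Lambda(y,y)+(|\beta|-|\alpha\wedge\beta|)\Lambda(z,z)\\&\le E(V(\mathbf 1,y)-V(\mathbf 1,z))^2+r^2\ell(\alpha,\beta).\end{aligned}$$

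The first claim follows from (G2).

Since $\ell(\alpha,\beta)\le\sum_i|\alpha_i-\beta_i|$, we may also compare $V$ with $V(\mathbf 1,y)+r\sum_i\omega_i(1-\alpha_i)$, where the $\omega_i$ are Brownian motions independent of each other and of $V$. For $\lambda>0$ we have $E\sup_{t\ge0}(r\omega_i(t)-\lambda t)=r^2/(2\lambda)$. Thus (G2) with $f=-\lambda\tau$ gives

$$E[V(\alpha^*,y^*)]\le E\sup_yV(\mathbf 1,y)+\frac{nr^2}{2\lambda}+\lambda E[\tau(\alpha^*)].$$

Minimize over $\lambda$. ■

**Lemma 11** *For $1\le n<s$,*

$$c\,\frac{s-n}{\sqrt s}\le b_s-b_n\le C\,\frac{s-n}{\sqrt s}+C.$$

*Moreover, $E\|W_s\|\ge b_s+c$ for all $s$.*

**Proof.** For the lower bound, write $B_{n+1}(\alpha,z)=zB_n(\alpha)+K_{n,n+1}(\alpha,z)$ with independent summands. Let $M=\|B_n\|$ be attained at $\alpha^*$, and put $p=|\alpha^*|$, which is positive almost surely. Given $B_n$, the process $z\mapsto B_{n+1}(\alpha^*,z)$ is, up to sign, a Brownian bridge from $0$ to $M$ with variance parameter $p$. Its maximum exceeds $M+y$ with probability $e^{-2y(y+M)/p}$, for $y>0$. Taking $y=p/(M+1)\le1$ gives

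$$b_{n+1}-b_n\ge e^{-2}\,E\Big[\frac p{M+1}\Big].$$

This is positive for every $n$. For large $n$ it is at least $c/\sqrt n$, because Lemma 9 and Markov's inequality give $p\ge v$ and $M\le C\sqrt n$ with probability at least $1/2$. Summing these increments proves the lower bound.

For the upper bound, let $\alpha^*$ maximize $W_s$ over $\Omega_s$. By permuting the coordinates at random before selecting it, we may assume that its components are identically distributed. Its first $s-n$ components then contribute at most $\frac{s-n}s\log(1/v)$ to $E[\tau(\alpha^*)]$. Apply Lemma 10 to these components, with $r=1$. Together with Lemma 9, it gives $w_s-C\le w_n+C(s-n)/\sqrt s$. Now use (10).

For the last claim, write $W_s=B_s+Y$ with $Y(\alpha)=\xi|\alpha|$, and put

$$Q=\tfrac12\big(\|B_s+Y\|+\|B_s-Y\|\big)-\|B_s\|.$$

Then $E[Q]=E\|W_s\|-b_s$. Since $Q\ge\max\{0,|\xi|-\|B_s\|\}$, we have $E[Q]>0$ for each $s$.

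Let $S_\pm=\sup(\pm B_s)$. If both suprema are attained in $\Omega_s$, then $Q\ge v|\xi|-\frac12|S_+-S_-|$. By (G3), $E|S_+-S_-|\le2$. So for large $s$, Lemma 9 and Markov's inequality give an event of probability at least $1/4$, independent of $\xi$, on which $Q\ge v|\xi|-2$. Hence $E[Q]\ge c$. ■

The next lemma measures the benefit of the deterministic coordinates: $K$ can be magnified and still be dominated by $B_s$.

**Lemma 12** *Let $\kappa=v^4$ and $1\le d<s$. Then*

$$E\sup_{\alpha\in\Omega_s}|\alpha'|^{-\kappa/2}\,|K_{d,s}(\alpha)|\le b_s.$$

**Proof.** Put $\lambda=1-\kappa\ge1/2$ and $\Phi\alpha=(\alpha_1^\lambda,\dots,\alpha_d^\lambda,\alpha'')$. By (6), $B_s=K+Y$, where $Y(\alpha)=|\alpha''|B_d(\alpha')$ is independent of $K$. On $\{\pm1\}\times\Omega_s$ consider the processes

$$V_0=\sigma|\alpha'|^{-\kappa/2}K(\alpha),\qquad V_1=\sigma K(\Phi\alpha),\qquad V_2=\sigma Y(\Phi\alpha).$$

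By (G2), it suffices to show that the mean square increments of $V_0$ are at most those of $V_1+V_2$.

Fix $(\sigma,\alpha)$ and $(\tilde\sigma,\beta)$. Define $t\ge0$ by $|\alpha'\wedge\beta'|=e^{-t}\sqrt{|\alpha'||\beta'|}$. Let $I=[0,(\Phi\alpha)')$, $J=[0,(\Phi\beta)')$ and $p=\ell(I\cap J)$. Then $p=e^{-\lambda t}\sqrt{\ell(I)\ell(J)}$, and

$$p\ge\ell(I)\ell(J)\ge v^2,\qquad\ell(I\triangle J)\ge2(e^{\lambda t}-1)\,p\ge tp.\tag{11}$$

The processes $V_0$ and $V_1$ have equal variances. Their covariances at the two chosen points are $\sigma\tilde\sigma pe^{-\kappa t}\,\Gamma(\alpha'',\beta'')$ and $\sigma\tilde\sigma p\,\Gamma(\alpha'',\beta'')$. Since $0\le\Gamma\le1/4$, the mean square increment of $V_0$ exceeds that of $V_1$ by at most $\kappa tp/2$.

The mean square increment of $V_2$ is the variance, under Lebesgue measure, of $\varphi=\sigma|\alpha''|1_I-\tilde\sigma|\beta''|1_J$. The value of $\varphi$ on $I\cap J$ differs by at least $v$ from each of its values on $I\triangle J$. By (11), the variance is

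$$\frac12\iint(\varphi(y)-\varphi(z))^2\,dy\,dz\ge v^2p\,\ell(I\triangle J)\ge v^4tp=\kappa tp.$$

As $V_1$ and $V_2$ are independent, this completes the comparison. ■

**Theorem 13** *There are absolute constants $c,C>0$ such that for all $1\le d<s$*

$$c\,\frac ds\le1-\rho(d,s)\le\frac ds,\tag{12}$$

$$c\sqrt{1-\frac ds}\le\rho(d,s)-\frac12\le C\sqrt{1-\frac ds}.\tag{13}$$

*In particular, $\inf\rho(d,s)=1/2$. Along any sequence of pairs $(d,s)$, the limiting gain $1/\rho(d,s)$ tends to $2$ if and only if $d/s\to1$, and tends to $1$ if and only if $d/s\to0$.*

**Proof.** Recall that $b_s$ has order $\sqrt s$. The upper bound in (12) is Lemma 5.

*Lower bound in (12).* Let $M=\max_{\Omega_s}|K|$ be attained at $\alpha^*$. Put

$$\tau^*=\sum_{i\le d}(1-\alpha_i^*)\le\log(1/v),\qquad\Delta=b_s-E[M].$$

Since $|\alpha'|^{-\kappa/2}\ge1+\kappa\tau(\alpha')/2$, Lemmas 12 and 9 give

$$\Delta\ge\frac\kappa2E[\tau^*M]\ge c\sqrt s\,\big(E[\tau^*]-Ce^{-cs}\big).\tag{14}$$

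Next apply Lemma 10 to $\sigma K(\alpha',\alpha'')$, with $n=d$, $y=(\sigma,\alpha'')$ and $r=1/2$. As $K(\mathbf 1,\cdot)$ is a copy of $B_m$, we get $E[M]\le b_m+\sqrt{d\,E[\tau^*]/2}$. By Lemma 11, for an absolute $c_2>0$,

$$c_2\frac d{\sqrt s}\le b_s-b_m\le\Delta+\sqrt{d\,E[\tau^*]/2}.$$

So either $\Delta\ge c_2d/(2\sqrt s)$ or $E[\tau^*]\ge c_2^2d/(2s)$. In view of (14), both cases give $\Delta\ge cd/\sqrt s$ for large $s$. Since $a_{d,s}\le E[M]+Ce^{-cs}$, the claim follows for all $s$ above an absolute constant.

For the finitely many remaining pairs, it suffices to show that $a_{d,s}<b_s$. Write $B_s=K+Y$ as in Lemma 12. Then

$$b_s=\tfrac12E\big[\|K+Y\|+\|K-Y\|\big]\ge E\max\{\|K\|,\|Y\|\}>a_{d,s},$$

because $\|Y\|$ is unbounded and independent of $K$.

*Upper bound in (13).* The first inequality of Lemma 10 and (10) give

$$a_{d,s}\le b_m+\tfrac12w_d\le\tfrac12b_s+C\sqrt m.$$

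*Lower bound in (13).* Write $K(\alpha)=|\alpha'|B_m(\alpha'')+T(\alpha)$, where $T$ is independent of $B_m$ and has covariance $\Gamma(\alpha',\beta')\Gamma(\alpha'',\beta'')$. Let $\beta^*$ maximize $B_m$ over $\{|\beta|=1/2\}$. Then $2T(\cdot,\beta^*)$ is a copy of $B_d$ that is independent of $B_m$. Let $\zeta$ maximize it over $\Omega_d$. Evaluating $K$ at $(\zeta,\beta^*)$ and using Lemma 9 and (10), we obtain

$$a_{d,s}\ge E[|\zeta|]\,h_m+\tfrac12b_d-C\ge v\,h_m+\tfrac12b_d-C.$$

Lemmas 4 and 11 now give

$$a_{d,s}-\tfrac12b_s\ge c\sqrt m-Cm/\sqrt s-C.$$

Hence there are absolute constants $m_0\geq 1$ and $c_0\in(0,1)$ such that $a_{d,s}-\frac12b_s\ge c\sqrt m$ whenever $m_0\le m\le c_0s$.

For any $m\ge2m_0/c_0$, apply this with $\lfloor c_0m\rfloor$ in place of $m$. By Lemma 5, $a_{s-m,s}$ is nondecreasing in $m$, so the same estimate holds for $m$ with a smaller constant. For $m<2m_0/c_0$, Lemmas 6 and 11 give $a_{d,s}-\frac12b_s\ge\frac12(E\|W_s\|-b_s)\ge c$. Dividing by $b_s$ completes the proof. ■

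## 5 Weights and randomization

### 5.1 Weighted discrepancy

The mixed method is meant for problems in which the first variables matter most. This is usually modeled by the weighted star discrepancy $D^*_{N,\gamma}(x^{(k)})=\|g\|_\gamma$ (see Sloan and Woźniakowski [25]). Large gains over MC are then possible, and the next theorem says where they come from.

**Theorem 14** *Fix $1\le d<s$ and weights $\gamma_u\ge0$ such that $\gamma^\circ$ is not identically zero. If $\sqrt N D_N^*(q^{(k)})\to0$, then the following limit exists and satisfies*

$$\frac12\le\lim_{N\to\infty}\frac{E[D^*_{N,\gamma}(x^{(k)})]}{E[D^*_{N,\gamma^\circ}(U^{(k)})]}\le1.$$

*The same bounds hold for the ratio of corresponding quantiles of the limit distributions of $\sqrt N D^*_{N,\gamma}(x^{(k)})$ and $\sqrt N D^*_{N,\gamma^\circ}(U^{(k)})$.*

**Proof.** By Theorem 3, the two normalized discrepancies converge in distribution to $\|K_{d,s}\|_\gamma$ and $\|B_s\|_{\gamma^\circ}$. They are uniformly integrable by Lemma 2 and McDiarmid's inequality, so their means converge too. Both claims now follow from Lemma 6. ■

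By Theorem 13, neither constant in the displayed inequality can be improved, even if all weights equal one.

**Remark 15** Take $\gamma_u=n_u^{-\nu}$, where $n_u=\prod_{j\in u}j$ and $\nu>0$, and let $s\ge2d\ge4$. Then $E\|B_s\|_{\gamma^\circ}$ has order $d^{-\nu}\sqrt{\log d}$ and $E\|B_s\|_\gamma$ has order $1$, with constants depending only on $\nu$. So with the weights $\gamma$ on both sides, the limiting gain over MC has exact order $d^\nu/\sqrt{\log d}$.

For the lower bounds, note that the restrictions of $B_s$ to the edges $F_{\{j\}}$ are independent Brownian bridges, and use $d<j\le2d$ and $j=1$, respectively. For the upper bounds, note that $u$ has at most $1+\log_2n_u$ elements and that $\sum_un_u^{-2}<4$. By (G3), outside an event of probability at most $4e^{-t^2/2}$, we have $\sup_{F_u}|B_s|\le C\sqrt{1+\log n_u}+t$ for all $u$. Finally, $n_u>d$ whenever $\gamma_u^\circ\ne0$.

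### 5.2 Randomized padding

The bound (8) holds for all points $q^{(k)}$. By conditioning, it also holds for the randomized mixed method of [3], in which the $q^{(k)}$ are random and independent of the $X^{(k)}$. In high dimensions, even a randomly permuted stratified coordinate has the same effect.

**Corollary 16** *Let $s\ge2$, and let $q^{(k)}\in[0,1)^{s-1}$ and $t_k\in[0,1)$, $k=1,\dots,N$, be deterministic or random. Let $\pi$ be a uniform random permutation of $\{1,\dots,N\}$ independent of them, and put $y^{(k)}=(q^{(k)},t_{\pi(k)})$. Then*

$$E[D_N^*(y^{(k)})]\ge\Big(\frac12-C\Big(\frac sN\Big)^{1/8}\Big)E[D_N^*(U^{(k)})]-E[D_N^*(t_k)]-\frac C{\sqrt N}.$$

**Proof.** Condition on the $q^{(k)}$ and $t_k$. We may assume $t_1\le\dots\le t_N$. Let $V_1\le\dots\le V_N$ be the order statistics of an independent uniform sample. The $V_{\pi(k)}$ are independent and uniform, so Theorem 7 applies to $x^{(k)}=(q^{(k)},V_{\pi(k)})$.

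For each $z$, the sets $\{k:t_k<z\}$ and $\{k:V_k<z\}$ are initial segments of $\{1,\dots,N\}$, and their sizes differ by at most $N(D_N^*(t_k)+D_N^*(V_k))$. Hence

$$|D_N^*(y^{(k)})-D_N^*(x^{(k)})|\le D_N^*(t_k)+D_N^*(V_k).$$

Finally, $E[D_N^*(V_k)]\le C/\sqrt N$ by Lemma 2. ■

For a Latin hypercube coordinate, $D_N^*(t_k)\le1/N$. So if $s\to\infty$ and $N/s\to\infty$, any design that contains one such coordinate, independent of the others, has at least $1/2-o(1)$ times the expected discrepancy of MC.

## 6 Conclusions

We compared the star discrepancy of the mixed sequence with that of MC points. When $N/s$ is large, no choice of the deterministic coordinates gains appreciably more than the factor $\min\{2,\,s/(s-d)\}$. For low-discrepancy sequences and $N\to\infty$, the gain approaches two exactly when the proportion of random coordinates tends to zero. The large variance reductions allowed by the central limit theorem of [3] therefore have no counterpart in the unweighted Koksma-Hlawka bound. With weights, the limiting gain comes, up to a factor of two, from the projections that contain no random coordinate.

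We did not optimize the exponent $1/8$ or compute the constant in (8), and we proved sharpness only in the limit $N\to\infty$. We do not know whether $R_N\ge1/2$ holds for every $N$ without an error term.

## References

[1] J. Spanier, Quasi-Monte Carlo methods for particle transport problems, in: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Lecture Notes in Statistics 106, Springer, 1995, pp. 121–148.

[2] G. Ökten, A probabilistic result on the discrepancy of a hybrid-Monte Carlo sequence and applications, Monte Carlo Methods Appl. 2 (1996) 255–270.

[3] G. Ökten, B. Tuffin, V. Burago, A central limit theorem and improved error bounds for a hybrid-Monte Carlo sequence with applications in computational finance, J. Complexity 22 (2006) 435–458.

[4] M. Gnewuch, On probabilistic results for the discrepancy of a hybrid-Monte Carlo sequence, J. Complexity 25 (2009) 312–317.

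[5] C. Aistleitner, M. Hofer, Probabilistic error bounds for the discrepancy of mixed sequences, Monte Carlo Methods Appl. 18 (2012) 181–200.

[6] M. Gnewuch, N. Hebbinghaus, Discrepancy bounds for a class of negatively dependent random points including Latin hypercube samples, Ann. Appl. Probab. 31 (2021) 1944–1965.

[7] T. Goda, A note on concatenation of quasi-Monte Carlo and plain Monte Carlo rules in high dimensions, arXiv:2106.12184.

[8] S. Heinrich, E. Novak, G. W. Wasilkowski, H. Woźniakowski, The inverse of the star-discrepancy depends linearly on the dimension, Acta Arith. 96 (2001) 279–302.

[9] B. Doerr, A lower bound for the discrepancy of a random point set, J. Complexity 30 (2014) 16–20.

[10] B. Doerr, C. Doerr, M. Gnewuch, Probabilistic lower bounds for the discrepancy of Latin hypercube samples, arXiv:1707.08481.

[11] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170–176.

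[12] R. J. Adler, J. E. Taylor, Random Fields and Geometry, Springer, 2007.

[13] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[14] T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014) 139–145.

[15] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995) 217–232.

[16] A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[17] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213.

[18] V. Chernozhukov, D. Chetverikov, K. Kato, Gaussian approximation of suprema of empirical processes, Ann. Statist. 42 (2014) 1564–1597.

[19] P. J. Bickel, M. J. Wichura, Convergence criteria for multiparameter stochastic processes and some applications, Ann. Math. Statist. 42 (1971) 1656–1670.

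[20] P. Deheuvels, An asymptotic decomposition for multivariate distribution-free tests of independence, J. Multivariate Anal. 11 (1981) 102–113.

[21] J. L. Doob, Heuristic approach to the Kolmogorov-Smirnov theorems, Ann. Math. Statist. 20 (1949) 393–403.

[22] A. Hinrichs, Covering numbers, Vapnik-Červonenkis classes and bounds for the star-discrepancy, J. Complexity 20 (2004) 477–483.

[23] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[24] S. Chevet, Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$, Séminaire sur la Géométrie des Espaces de Banach 1977–1978, Exp. 19, École Polytechnique.

[25] I. H. Sloan, H. Woźniakowski, When are quasi-Monte Carlo algorithms efficient for high dimensional integrals?, J. Complexity 14 (1998) 1–33.
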